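# Fractional Edge-Weighted Online Matching with Free Disposal and d Neighbors per Arrival: The Optimal Ratio Is 1 − 1/e + (0.157… + o(1))/d

Claude

*Autonomous unpublished manuscript*

Edge-weighted Online Bipartite Matching (EOBM) with free disposal can use machine learning (ML) safely if each prediction is projected into a safe dual set. The known set supports only competitive ratios below $1-1/e$, however few offline vertices compete for an arrival. We ask what the limit is when each arrival has at most $d$ neighbors, for a known $d\ge2$. For fractional matching, we give a safe set with ratio $1-1/e+\kappa/(d+3)$ under any predictions, where $\kappa=0.157\ldots$ has a closed form. We prove that no algorithm achieves more than $1-1/e+(\kappa+o(1))/d$. For $d=2$, the optimal fractional ratio lies between $0.72$ and $0.733$. When all capacities are at least $c$, a deterministic integral algorithm attains our ratios up to a factor $1-1/\sqrt c$.

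## 1 OVERVIEW

In EOBM, also called Display Ads [7], a set $\mathcal U$ of offline vertices with integer capacities $c_u\ge1$ is known in advance. Online vertex $t\in[T]$ reveals weights $w_{u,t}\ge0$, and its neighbors are $\mathcal N_t=\{u:w_{u,t}>0\}$. A fractional algorithm immediately chooses shares $x_{u,t}\ge0$ of total at most one. An integral algorithm uses shares in $\{0,1\}$.

We assume **free disposal**: vertex $u$ may receive any amount and is rewarded for the heaviest $c_u$ units. An algorithm is $\rho$-competitive if its reward $P$ satisfies $\mathbb E[P]\ge\rho P^*$ on every instance, where $P^*$ is the optimum of Fig. 1.

$$
\begin{array}{ll}
\max\ \sum_{u,t}w_{u,t}x_{u,t} & \qquad\min\ \sum_u c_u\hat\alpha_u+\sum_t\hat\beta_t\\[2pt]
\text{s.t. }\sum_t x_{u,t}\le c_u,\ \ \sum_u x_{u,t}\le1,\ \ x\ge0 & \qquad\text{s.t. }\hat\alpha_u+\hat\beta_t\ge w_{u,t},\ \ \hat\alpha,\hat\beta\ge0
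\end{array}
$$

Fig. 1. The offline problem and its dual.

Yang's algorithm DULAM [13] projects a predicted dual increment into a safe set and guarantees a preset ratio $1/\eta$. It requires $1/\eta\le1-(1+1/c_u)^{-c_u}$, which is less than $1-1/e$. The set is built for one offline vertex at a time, so this threshold ignores how many competitors the vertex has. Yet the instances that rule out beating $1-1/e$ have arrivals with very many neighbors. *How far can the preset ratio be raised when each arrival has at most $d$ neighbors?* Let $\rho_d$ be the optimal fractional ratio when $|\mathcal N_t|\le d$ for all $t$ and $d$ is known.

**Contribution.** Buchbinder, Jain and Naor [2] obtain $1-(1-1/d)^d$ when all neighbors of an arrival bid the same amount, which covers unweighted fractional matching. Azar, Cohen and Roytman [1] prove the same value as an upper bound for ad auctions of degree $d$.

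For edge weights, the best guarantees we know of are $1-1/e$ [7] and, with $n$ offline vertices, the ratio $n/(2n-1)$ for submodular bidders [4]. The latter exceeds $1-1/e$ only for $n\le2$. The bounded-degree results of [10] also need a lower bound on offline degrees. Work on predictions [12] and on integral matching with unit capacities [5, 6] does not exceed $1-1/e$ in the worst case.

Define
$$
J=\sqrt{e-1}-\arctan\sqrt{e-1}=0.3917\ldots,\qquad \kappa=\frac{2J^2}{e(e-2)}=0.1571\ldots
$$
For $d\ge2$ we prove
$$
1-\frac1e+\frac{\kappa}{d+3}\ \le\ \rho_d\ \le\ 1-\frac1e+\frac\kappa d+O(d^{-7/6}),\qquad\qquad 0.72\le\rho_2\le\frac{41}{56}.
$$
The lower bounds come from a new safe set and hold for arbitrary predictions. We make no claim about the additional reward from accurate predictions.

Since $1-(1-1/d)^d=1-1/e+(0.183\ldots+o(1))/d$, weights make the fractional problem strictly harder for $d=2$ and for all large $d$. Without a degree bound, they do not. We also obtain an integral algorithm for large capacities, and the optimal fractional ratio $1-1/e+\Theta(1/n)$ for $n$ offline vertices in total.

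We use the weight-level view of free disposal from [3, 5]. Evaluating dual variables after an allocation is an idea also used in [2] and, for batches, in [8]. Our hard instances build on the triangular instance of [9].

## 2 ALGORITHM

DULAM covers each edge using the price that its offline vertex had before the round. We use the price after the round, which allows a smaller $\beta_t$. The saving is roughly quadratic in the shares, and $d$ shares that sum to one cannot all be small. A single arrival barely changes the price of a large vertex, so we keep a separate price for each unit of capacity.

**Prices.** Given $\mu\ge0$, let $p(x)=\big((1+\mu)x-\mu/d\big)^+$. We call $(g,\mu)$ *admissible* if $g$ is continuous and increasing on $[0,1]$, $g(0)=0$, and
$$
g(a+x)-g(a)\le x-p(x)\,g(a)\qquad\text{for all }a,x\ge0\text{ with }a+x\le1. \tag{1}
$$
Set $f(y)=1-g(1-y)/g(1)$. The choice $\mu=0$, $g(r)=1-e^{-r}$ gives the usual exponential prices.

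**Slots.** Divide each $u$ into $c_u$ slots. For a slot $j$ and a level $z>0$, let $y_j(z)$ be the amount of weight at least $z$ sent to $j$, capped at one. The slot has value $\int_0^\infty y_j(z)\,dz$ and price
$$\alpha_j=\int_0^\infty f(y_j(z))\,dz.$$
Prices never decrease, and the slot values of $u$ sum to at most its reward.

**Safe set.** In round $t$, each neighbor $u$ offers its cheapest slot $j(u)$. Let $r_u(x)$ and $\Delta_u(x)$ be the increases in the value and price of that slot if it receives a share $x$. Define
$$
\beta(x)=\max_{u\in\mathcal N_t}\big(w_{u,t}-\alpha_{j(u)}-\Delta_u(x_u)\big)^+,
$$
$$
\mathcal D_t=\Big\{x\in\mathbb R_{\ge0}^{\mathcal N_t}\ \Big|\ \sum_u x_u\le1,\ \ \beta(x)+\sum_u\Delta_u(x_u)\le\eta\sum_u r_u(x_u)\Big\}. \tag{2}
$$
This set is compact. The analysis uses only $x\in\mathcal D_t$, so any rule that returns a point of $\mathcal D_t$ can replace the projection below.

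> **Algorithm 1** Slot-Priced EOBM
>
> **Initialization:** Fix an admissible $(g,\mu)$ and $\eta\ge1/g(1)$. All slots are empty.
>
> **for** each arrival $t$ with $\mathcal N_t\ne\emptyset$ **do**
> 1. **Offer.** Each $u\in\mathcal N_t$ offers a slot $j(u)$ of least price.
> 2. **Inference.** Obtain predicted shares $\tilde x$.
> 3. **Projection.** Let $x$ be a point of $\mathcal D_t$ nearest to $\tilde x$.
> 4. **Matching.** Send the share $x_u$ to slot $j(u)$.
> 5. **Dual update.** Set $\beta_t=\beta(x)$, then add $\Delta_u(x_u)$ to $\alpha_{j(u)}$.
>
> **end for**

**Choice of $g$.** For $d\ge2$, let
$$
\epsilon=\frac{2J}{(e-2)d+e-1},\qquad Z(v)=\ln(1+v^2)-2\epsilon(v-\arctan v)+\frac{\epsilon^2v^2}2 .
$$
We define $g$ parametrically, for $v\ge0$, by
$$
\mu=\frac{d\epsilon^2}{2},\qquad g\Big(\frac{Z(v)}{1+\mu}\Big)=\frac1{1+\mu}\cdot\frac{v^2}{1+v^2}. \tag{3}
$$
For $d=2$, a better choice is
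$$
\mu=\tfrac23,\qquad g(r)=r-\tfrac7{16}\big((r-\tfrac15)^+\big)^2. \tag{4}
$$

## 3 ANALYSIS

We first prove the guarantee of Algorithm 1 and then show that the constant $\kappa$ is optimal.

**Theorem 3.1.** *Suppose each arrival has at most $d\ge2$ neighbors. If $(g,\mu)$ is admissible and $\eta\ge1/g(1)$, then $\mathcal D_t$ is never empty, and the fractional Algorithm 1 is $1/\eta$-competitive for all predictions. The pair (3) is admissible with $g(1)\ge1-1/e+\kappa/(d+3)$. For $d=2$, the pair (4) is admissible with $g(1)=0.72$.*

The guarantee does not depend on the capacities or the range of the weights. As in DULAM, increasing $\eta$ enlarges the safe set.

*Proof.* We construct a feasible dual solution, exhibit a nominal point of $\mathcal D_t$, and then verify the two choices of $g$.

**Step 1: the competitive ratio.** Summing the inequality in (2) over all rounds shows that the final prices satisfy
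$$
\sum_t\beta_t+\sum_j\alpha_j\le\eta\cdot(\text{total slot value})\le\eta P. \tag{5}
$$
Let $\hat\alpha_u$ be the least final price among the slots of $u$. Start with $\hat\beta_t=\beta_t$. For each slot $j$ of each $u$ that was ever offered, add $\alpha_j-\hat\alpha_u$ to $\hat\beta_t$, where $t$ is the last round in which $j$ was offered. The resulting dual objective is at most the left side of (5).

Consider an edge $(u,t)$, and let $a$ be the price of the offered slot just after round $t$. By definition, $w_{u,t}\le\beta_t+a$.

- If the slot is offered again, then $a$ is the least price at $u$ at its next offer. Hence $a\le\hat\alpha_u$.
- Otherwise, $a$ is its final price, and $\hat\beta_t\ge\beta_t+a-\hat\alpha_u$.

In both cases $\hat\alpha_u+\hat\beta_t\ge w_{u,t}$. By weak duality, the total slot value is at least $P^*/\eta$.

**Step 2: the nominal point.** Let $x^\dagger$ maximize the concave function
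$$
\sum_{u\in\mathcal N_t}\int_0^{x_u}\big(w_{u,t}-\alpha_{j(u)}-\Delta_u(\xi)\big)\,d\xi
$$
over $x\ge0$ with $\sum_ux_u\le1$. The optimality conditions give $b\ge0$ such that
$$w_{u,t}-\alpha_{j(u)}-\Delta_u(x_u^\dagger)\le b,$$
with equality when $x_u^\dagger>0$. Moreover, $\sum_ux_u^\dagger=1$ if $b>0$. In particular, $\beta(x^\dagger)\le b$.

A share $x$ raises the load of each level $z\le w_{u,t}$ from $y$ to $y'=\min\{1,y+x\}$. Apply (1) with $a=1-y'$ and increment $y'-y$, and divide by $g(1)$. This gives
$$
\eta(y'-y)-\big(f(y')-f(y)\big)\ge p(x)\big(1-f(y')\big).
$$
Here we may write $p(x)$ for $p(y'-y)$, since either $y'-y=x$ or $f(y')=1$. Integrating over $z\in(0,w_{u,t}]$ and using $p,f\ge0$ yields
$$
\eta r_u(x)-\Delta_u(x)\ge p(x)\big(w_{u,t}-\alpha_{j(u)}-\Delta_u(x)\big).
$$
At $x=x_u^\dagger$ the right side is $p(x_u^\dagger)\,b$, because $p(0)=0$. If $b>0$, the degree bound gives
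$$
\sum_up(x_u^\dagger)\ge(1+\mu)-|\mathcal N_t|\,\mu/d\ge1.
$$
Thus $\sum_u\big(\eta r_u(x_u^\dagger)-\Delta_u(x_u^\dagger)\big)\ge b\ge\beta(x^\dagger)$, which also holds when $b=0$. Hence $x^\dagger\in\mathcal D_t$.

**Step 3: the pair (3) is admissible.** Write $L=\ln(1+v^2)$ and $s=v^2/(1+v^2)=1-e^{-L}$. The AM–GM inequality gives $\frac{v^2}{1+v^2}+\frac{\epsilon^2}2(1+v^2)\ge\epsilon v$. Therefore
$$
\frac{dZ}{dL}=1-\epsilon v+\frac{\epsilon^2}2(1+v^2)\ \ge\ \frac1{1+v^2}=\frac{ds}{dL}. \tag{6}
$$
So $Z$ increases from $0$ to $\infty$, and $g$ is well defined, continuous and increasing.

Let $v_1\le v_2$ be the parameters of $a$ and $a+x$, and put $X=Z(v_2)-Z(v_1)=(1+\mu)x$. Multiplied by $1+\mu$, condition (1) reads
$$s_2-s_1\le X-(X-\epsilon^2/2)^+s_1.$$
If $X\le\epsilon^2/2$, this follows from (6). Otherwise, put $h=L_2-L_1$ and divide by $1-s_1$. The condition becomes
$$
1-e^{-h}\le X+\frac{\epsilon^2v_1^2}2=h-\epsilon\int_{L_1}^{L_2}v\,dL+\frac{\epsilon^2v_2^2}2. \tag{7}
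$$
At $L=L_2-\tau$ we have $v^2=(1+v_2^2)e^{-\tau}-1\le v_2^2e^{-\tau}$. Hence
$$
\epsilon\int_{L_1}^{L_2}v\,dL\le2\epsilon v_2(1-e^{-h/2})\le\frac{\epsilon^2v_2^2}2+2(1-e^{-h/2})^2.
$$
It remains to check that $h-2(1-e^{-h/2})^2-(1-e^{-h})\ge0$. This function vanishes at $0$ and has derivative $(1-e^{-h/2})^2$, which proves (7).

**Step 4: the value of $g(1)$ for (3).** Let $v_0=\sqrt{e-1}$ and
$$
\gamma=1+\mu-Z(v_0)=\mu+2\epsilon J-(e-1)\epsilon^2/2.
$$
For $d\ge2$ we have $\epsilon\le1/4$ and $\mu\le\epsilon J/(e-2)$. It follows that $0<\gamma\le\frac43\epsilon\le\frac13$.

Define $V$ by $1+V^2=e/(1-\gamma)$, so that $v_0<V<2$. The derivative $dZ/dL$ decreases in $v$ for $v\le1/\epsilon$. On $[v_0,V]$ it is therefore at most
$$
1-\epsilon(v_0-e/8)\le1-\tfrac23\gamma\le\sqrt{1-\gamma}.
$$
Over this interval $L$ increases by $\ln\frac1{1-\gamma}\le\gamma/\sqrt{1-\gamma}$. Hence $Z(V)\le Z(v_0)+\gamma=1+\mu$, and
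$$
g(1)\ge\frac{1-(1-\gamma)/e}{1+\mu}=1-\frac1e+\frac{\gamma-(e-1)\mu}{e(1+\mu)}=1-\frac1e+\frac{\epsilon J}{e(1+\mu)}.
$$
Put $d'=d+\frac{e-1}{e-2}<d+2.4$. Then $\epsilon J/e=\kappa/d'$ and $\mu d'\le2J^2/(e-2)^2<0.6$. So the last term is at least $\kappa/(d+3)$.

**Step 5: the pair (4).** Here $g$ is increasing, $g(1)=18/25$, and $p(x)=\frac53(x-\frac15)^+$. With $D(r)=r-g(r)$, condition (1) reads $D(a+x)-D(a)\ge p(x)g(a)$.

For $x\le\frac15$ the right side is zero. For $x>\frac15$ and $a\le\frac15$, the left side is
$$\tfrac7{16}(a+x-\tfrac15)^2\ge\tfrac74a(x-\tfrac15)\ge p(x)g(a).$$
In the remaining case write $a=(1+A)/5$ and $x=(1+B)/5$, where $0<A\le3$. The condition becomes
$$
21B^2-(38+38A-7A^2)B+21(1+2A)\ge0.
$$
The negative of its discriminant in $B$ is
$$
320+640A-912A^2+532A^3-49A^4\ \ge\ 320+A(640-912A+385A^2).
$$
This is positive because $912^2<4\cdot640\cdot385$. ∎

**Theorem 3.2.** *Fix any common capacity $c\ge1$. On instances with at most $d$ neighbors per arrival, no algorithm, even a randomized fractional one, has competitive ratio above $1-1/e+\kappa/d+O(d^{-7/6})$. For $d=2$, none has ratio above $41/56$. Both bounds hold even if all edges at each offline vertex have the same weight.*

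In the triangular instance, all neighbors of an arrival are at the same point in their lifetimes. Weights let the adversary make neighbors at different points equally attractive. Our construction uses this freedom to lower the constant from $1/(2e)$ to $\kappa$.

*Proof.* We use random instances in which every edge at $u$ has weight $w_u$. A sequence of *ordinary* arrivals is followed by one private arrival for each vertex in a random set $F$ of *flooded* vertices.

Take $c=1$ first. A flooded vertex yields at most $w_u$, and any other vertex earns only from ordinary arrivals. Let $\mathcal H_t$ be any information about the instance that includes the first $t$ arrivals. Then every algorithm satisfies
$$
\mathbb E[P]\le\mathbb E\sum_{u\in F}w_u+\mathbb E\sum_{t\text{ ordinary}}\ \max_{u\in\mathcal N_t}w_u\Pr[u\notin F\mid\mathcal H_t]. \tag{8}
$$
Its competitive ratio is at most $\mathbb E[P]/\mathbb E[P^*]$. For general $c$, repeat every arrival $c$ times, which multiplies both the bound (8) and $P^*$ by $c$. Isolated vertices can be added so that $\mathcal U$ and $T$ are fixed in advance.

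**The case $d=2$.** Take vertices $u_1,u_2,u_3$ of weights $1,1,\frac13$. The first arrival is adjacent to $u_1$ and $u_2$. The second is adjacent to $u_3$ and to a uniformly random $u\in\{u_1,u_2\}$. With probability $\frac34$ we flood $u$, and otherwise we flood $u_3$. There is always a perfect matching, so $P^*=\frac73$. By (8),
$$\mathbb E[P]\le\tfrac56+\tfrac58+\tfrac14=\tfrac{41}{24}=\tfrac{41}{56}P^*.$$

For the general bound we may assume that $d$ is large.

**Step 1: stages.** Given an integer $K$, let $\delta=\arctan(\sqrt{e-1})/K$. For $0\le k\le K$ put $q_k=\tan^2(k\delta)$ and $\sigma_k=1/(1+q_k)$. Thus $\sigma_0=1$ and $\sigma_K=1/e$. For $1\le k\le K$ define
$$
\pi_k=1-\frac{\sigma_k}{\sigma_{k-1}}=\frac{q_k-q_{k-1}}{1+q_k},\qquad S=\sum_{k=1}^Kq_k\pi_k,\qquad m_k=\frac{q_k}S.
$$
A vertex at stage $k$ will meet one arrival. It then *retires* with probability $\pi_k$ and is never seen again. Otherwise it moves to stage $k-1$. Vertices that reach stage $0$ are flooded. A vertex at stage $k$ is therefore flooded with probability $\sigma_k$.

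Since $1-\pi_k=\big(\cos\delta-\tan((k-1)\delta)\sin\delta\big)^2$, the $\pi_k$ increase with $k$, and
$$\pi_k=2\delta\tan(k\delta)+O(\delta^2).$$
Also $\int_0^{K\delta}\tan^2\phi\,d\phi=J$. Hence $\sum_kq_k=J/\delta+O(1)$ and $\sum_k\pi_k^2=4J\delta+O(\delta^2)$.

From $-\sum_k\ln(1-\pi_k)=1$ we get $\sum_k\pi_k=1-2J\delta+O(\delta^2)$. Summing $q_k\pi_k=q_k-q_{k-1}-\pi_k$ gives
$$
S=e-2+2J\delta+O(\delta^2),\qquad\sum_km_k=\frac J{(e-2)\delta}+O(1).
$$
Choose the largest $K$ with $\sum_km_k\le d$. Then $\delta=\frac J{(e-2)d}+O(d^{-2})$, and
$$
\frac{1+S}e=1-\frac1e+\frac\kappa d+O(d^{-2}). \tag{9}
$$

**Step 2: one arrival.** Partition $[0,d)$ into a blank interval followed by intervals of lengths $m_1,\dots,m_K$. For $i=1,\dots,d$, independently draw a uniform point of $[i-1,i)$. If it lies in interval $k$, position $i$ of the arrival holds a neighbor at stage $k$, and we set $\Pi_i=\pi_k$. If it lies in the blank interval, the position is empty and $\Pi_i=0$.

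The expected number of stage-$k$ neighbors is $m_k$, so $\mathbb E\sum_i\Pi_i=\sum_km_k\pi_k=1$. Every possible value of $\Pi_i$ is at most every possible value of $\Pi_{i+1}$. Hence, for every outcome,
$$\sum_{i<d}\Pi_i\le\sum_{i>1}\mathbb E\,\Pi_i\le1.$$

Place consecutive arcs of lengths $\Pi_1,\dots,\Pi_d$ around a circle of circumference one. Draw a uniform point and retire the neighbors whose arcs contain it. Each neighbor retires with the required probability. At most one of the first $d-1$ positions retires. Position $d$ retires together with another position with probability $(\sum_i\Pi_i-1)^+$.

Such double retirements are rare. Since $m_k\ge(k\delta)^2/S$, a unit interval meets only $O(d^{2/3})$ stages. So the range of each $\Pi_i$ has length $O(d^{2/3}\delta^2)=O(d^{-4/3})$. These lengths sum to at most $\pi_K=O(1/d)$. By independence, $\operatorname{Var}(\sum_i\Pi_i)=O(d^{-7/3})$, and therefore
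$$
\Pr[\text{two neighbors retire}]=O(d^{-7/6}). \tag{10}
$$
The stage $k$ of position $d$ is $K-O(d^{2/3})$, so it satisfies $1/(1-\sigma_k)=O(1)$.

**Step 3: the instance.** Take $\lambda>1$ so close to one that the integers
$$n_k=\Big\lfloor\log_\lambda\frac1{1-\sigma_k}\Big\rfloor,\qquad 1\le k\le K,$$
strictly decrease. There are $M$ batches of ordinary arrivals. Batch $\ell$ has $\lceil N\lambda^\ell\rceil$ arrivals, drawn independently as in Step 2, with disjoint neighborhoods. A stage-$k$ position in batch $\ell$ holds a vertex of weight $\lambda^{n_k-\ell}$.

If that vertex does not retire and $k\ge2$, it waits for the later batch $\ell+n_{k-1}-n_k$. There its weight is exactly that of a stage-$(k-1)$ position. Positions are filled with waiting vertices first, and with new vertices if these run out. In particular, all stage-$K$ vertices are new.

A waiting vertex that finds no position is *dropped*. If its current stage is $k$, we flood it with probability $\sigma_k$ and otherwise never use it again.

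Retirements in a batch affect only later arrivals. By induction on $k$, conditional on the construction up to the arrivals of a batch, each stage-$k$ vertex in that batch is flooded with probability $\sigma_k$. Thus an arrival of batch $\ell$ contributes at most
$$\max_k\lambda^{n_k-\ell}(1-\sigma_k)\le\lambda^{-\ell}$$
to the second term of (8).

**Step 4: counting.** Keep $d$ fixed and let $N\to\infty$, then $M\to\infty$, then $\lambda\to1$. Below, $o(1)$ refers to this iterated limit. By the law of large numbers in $L^1$, the stage-$k$ positions of a batch have total weight
$$
N\Big(\frac{m_k}{1-\sigma_k}+o(1)\Big)=N\Big(\frac{1+q_k}S+o(1)\Big).
$$
The vertices that do not retire carry a fraction $1-\pi_k$ of this weight, up to $o(N)$. Since $(1+q_k)(1-\pi_k)=1+q_{k-1}$, the supply of waiting vertices matches the demand up to weight $o(N)$. The only exceptions are the first and last $n_1$ batches, and $n_1$ does not depend on $M$.

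Consequently, dropped vertices and new vertices at stages below $K$ have expected total weight $o(NM)$. New vertices at stage $K$ have expected total weight $NM(e/S+o(1))$, and each is flooded with probability $1/e$. By (8),
$$
\mathbb E[P]\le NM\big(1/S+1+o(1)\big).
$$

Offline, match each flooded vertex to its private arrival, and each ordinary arrival to its first retiring neighbor, if it has one. Among the vertices used, this misses only dropped vertices and position $d$ in double retirements. In batch $\ell$ the latter has weight $O(\lambda^{-\ell})$. By (10),
$$
\mathbb E[P^*]\ge NM\big(e/S-O(d^{-7/6})-o(1)\big).
$$
The competitive ratio is therefore at most $(1+S)/e+O(d^{-7/6})$, and (9) completes the proof. ∎

DULAM is deterministic and integral. For large capacities, we recover both properties by rounding with a pessimistic estimator [11].

**Corollary 3.3.** *Under the assumptions of Theorem 3.1, suppose all capacities are at least $c$. Then Algorithm 1 can be rounded online and deterministically to an integral algorithm with ratio $(1-1/\sqrt c)/\eta$. With the pair (3) and $\eta=1/g(1)$, this exceeds $1-1/e$ whenever $c\ge25(d+3)^2$.*

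*Proof.* Simulate Algorithm 1, and let $X_u(z)=\big(1-\frac1{2\sqrt{c_u}}\big)\sum_jy_j(z)$, summed over the slots of $u$. Maintain $Y_u(z)$, initially zero. If arrival $t$ is given integrally to $u$, add to $Y_u(z)$ the round's increase in $X_u(z)$ divided by $x_{u,t}$. This addition is at most one, and it is zero for $z>w_{u,t}$. So the integral reward is at least $\sum_u\int\min\{c_u,Y_u(z)\}\,dz$.

Since $X_u\le c_u-\sqrt{c_u}/2$, we have $(Y_u-c_u)^+\le(Y_u-X_u)^2/(2\sqrt{c_u})$. The reward is therefore at least
$$
\Gamma=\sum_u\int_0^\infty\Big(Y_u-\frac{(Y_u-X_u)^2}{2\sqrt{c_u}}\Big)dz.
$$
Suppose $t$ were given to $u$ with probability $x_{u,t}$. The increase in $Y_u(z)$ would have mean equal to the increase in $X_u(z)$, and variance at most that mean. Thus $\Gamma$ would increase in expectation by at least
$$\sum_u\Big(1-\frac1{2\sqrt{c_u}}\Big)^2r_u(x_{u,t})\ge\Big(1-\frac1{\sqrt c}\Big)\sum_ur_u(x_{u,t}).$$
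Among the outcomes of positive probability, choose one that maximizes $\Gamma$. The total slot value is at least $P^*/\eta$, so the ratio follows. The last claim holds because $1+(1-1/e)(d+3)/\kappa<5(d+3)$. ∎

**Corollary 3.4.** *With $n\ge2$ offline vertices, the optimal fractional ratio, in the worst case over capacities, is $1-1/e+\Theta(1/n)$.*

*Proof.* Theorem 3.1 with $d=n$ gives the lower bound. For the upper bound, use the triangular construction of [9] with unit weights and capacities. Each ordinary arrival is adjacent to all remaining vertices, and a uniformly random one of them then retires. When $k=\lceil n/e\rceil$ vertices remain, flood them. Then $P^*=n$, and (8) gives
$$\mathbb E[P]\le k+\sum_{j=k+1}^n\Big(1-\frac kj\Big)=\Big(1-\frac1e\Big)n+O(1).\qquad∎$$

We have not determined the constant in Corollary 3.4 or the exact value of $\rho_d$ for a fixed $d\ge2$.
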